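\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title[Uniform expansions under loss of identifiability]{Uniform finite-sample expansions for regression models under loss of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under loss of identifiability, the gain in the sum of square errors (SSE) achieved by least squares is known to behave like the squared supremum of an empirical process over a limit set of derivatives. That result needs a Donsker condition, concerns one design and one true function, and has no rate. For every real analytic model with compact parameter and input sets, we prove a finite-sample version that is uniform over all designs and all true functions. There are at most $K$ critical sample sizes. Between two consecutive ones the expansion holds with a fixed index set, and its error decays polynomially away from both. The number $K$, the exponent and the constants depend only on the model. The result applies to neural networks of any depth, for which we also treat unbounded inputs.
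\end{abstract}
\maketitle

\section{Introduction}
Let $\mathcal F=\{f_\theta,\theta\in\Theta\}$ be a family of regression functions. The observations satisfy
\[
Y_t=f_0(X_t)+\varepsilon_t,\qquad t=1,\dots,n,
\]
where $f_0=f_{\theta_0}$ for a parameter $\theta_0\in\Theta$ that need not be unique. We study the difference of SSE
\[
\Lambda_n=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\inf_{\theta\in\Theta}\sum_{t=1}^n(Y_t-f_\theta(X_t))^2 .
\]
Let $Q$ be the law of the inputs and $\|\cdot\|$ the norm of $L^2(Q)$. Put
\[
h_\theta=f_\theta-f_0,\qquad d_\theta=\frac{h_\theta}{\|h_\theta\|},\qquad \nu_n(d)=\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_td(X_t).
\]
The generalized derivative functions form the set $\mathcal S=\{d_\theta:\|h_\theta\|>0\}$, and $\mathcal D$ is the set of their $L^2$ limits as $\|h_\theta\|\to0$.

Theorem 2.1 of \cite{Ryn} considers i.i.d.\ observations with conditional noise variance $\sigma^2$. It assumes that $\mathcal S$ is Donsker and that each element of $\mathcal D$ is reached along a regular path, and gives
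\begin{equation}\label{old}
\Lambda_n=\sup_{d\in\mathcal D}\nu_n(d)_+^2+o_P(1).
\end{equation}
(The positive part is absent from that statement. The example $f_\theta=\theta\in[0,1]$, $f_0=0$ shows that it is needed.) The method comes from the work on likelihood ratios of \cite{DG}, \cite{Gassiat} and \cite{Liu}. Donsker and path conditions are still taken as assumptions in recent work such as \cite{Tuv}. Geometry can replace them: \cite{Drton} treats semialgebraic hypotheses in regular families, and \cite{Wbook} and \cite{Wreg} obtain limit theorems for $L^s$-valued analytic models by resolution of singularities.

These limit theorems fix $Q$ and $f_0$ before $n$ tends to infinity. Yet (\ref{old}) is not uniform in $f_0$, and it can be a poor approximation when $f_0$ is close to a more degenerate function. See \cite{AC} and \cite{MAR}, which develop other approximations for particular forms of degeneracy. For a general model it is not clear how many regimes may occur before (\ref{old}) takes over, or whether an unfavorable design can produce arbitrarily many.

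We answer this question for analytic models with compact parameter and input sets. For every $Q$ and $f_0$ there are scales $0=r_0<r_1<\dots<r_k=\infty$ and index sets $\mathcal D_1=\mathcal D,\mathcal D_2,\dots,\mathcal D_k$, with $k\le K$, such that the following holds. If $r_{j-1}\le\sigma/\sqrt n\le r_j$, then with probability at least $1-C\delta^c$,
\begin{equation}\label{new}
\Big|\Lambda_n-\sup_{d\in\mathcal D_j}\nu_n(d)_+^2\Big|\le C\sigma^2\delta^c,
\qquad
\delta=\frac{r_{j-1}\sqrt n}{\sigma}+\frac{\sigma}{r_j\sqrt n}+\frac Ln .
\end{equation}
The constants $K$, $C$ and $c>0$ depend on neither $Q$ nor $f_0$. The number $L$ is the fourth moment of the envelope of $\mathcal S$. It is always finite, and the term $L/n$ can be omitted for a fixed design. No Donsker, path or linear independence condition is assumed, and the errors may be correlated.

The case $j=1$ of (\ref{new}) is (\ref{old}) with a polynomial rate. The other cases describe $\Lambda_n$ at sample sizes about which (\ref{old}) says nothing. Unlike (\ref{old}), our theorem does not cover abstract Donsker classes, and we show that its conclusion is false for them. The constants are not computed explicitly.

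Section 2 derives (\ref{new}) and its Gaussian counterpart from a factorization property of $\mathcal S$. Section 3 proves that analytic models have this property, uniformly in $Q$ and $f_0$. Section 4 deals with neural networks.

\section{Finite-sample distribution of the SSE}
We use the following assumptions.
\begin{description}
\item[A-1] $\Theta\subset\R^D$ is compact and subanalytic (a ball or a box, for instance), $\mathcal X$ is a compact subset of a Euclidean space, and $(\theta,x)\mapsto f_\theta(x)$ is real analytic near $\Theta\times\mathcal X$.
\item[A-2] $X_1,\dots,X_n$ are independent and $Q$ is the average of their laws. For some $\sigma>0$ and all $a\in\R^n$,
$E[(\sum_ta_t\varepsilon_t)^2\mid X_1,\dots,X_n]\le\sigma^2|a|^2$.
\item[A-3] The pairs $(X_t,\varepsilon_t)$ are independent, $E(\varepsilon_t|X_t)=0$, $E(\varepsilon_t^2|X_t)=\sigma^2$ and $E(|\varepsilon_t|^3|X_t)\le\kappa\sigma^3$.
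\end{description}
A-2 covers i.i.d.\ inputs, and also fixed designs, for which $Q$ is the empirical measure. A-3 is needed only for the Gaussian approximation. We write $W$ for the centered Gaussian process whose covariance is the scalar product of $L^2(Q)$. A supremum of nonnegative terms over the empty set is $0$.

\emph{Definable} will mean globally subanalytic. Compact subanalytic sets are definable, as are restrictions to them of analytic functions. Definability is preserved by first-order constructions, including distances and suprema. We need two further facts (see \cite{DM}).
\begin{itemize}
\item[(O1)] For a definable family of functions on $(0,\infty)$ there is $K_0$ such that each function is monotone on each piece of some partition into at most $K_0$ points and open intervals.
\item[(O2)] A real definable function on $(0,1]$ is $O(\eta^{-b})$ as $\eta\to0$, for some $b$.
\end{itemize}

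\begin{definition}\label{frame}
A frame consists of a finite union $I\subset\R^{D'}$ of disjoint closed cubes, a definable family $(T_z)$ of subsets of $I\times\R^N$, and a number $B\ge1$. The pair $(Q,f_0)$ factorizes in this frame, with envelope $H\ge1$, if there are an index $z$ and a measurable map $U:I\times\supp Q\to\R^N$, smooth in its first argument, such that
\begin{itemize}
\item[(F1)] $\{h_\theta:\theta\in\Theta\}=\{g^TU(u,\cdot):(u,g)\in T_z\}$, as functions on $\supp Q$;
\item[(F2)] $|g|\le B\|g^TU(u,\cdot)\|$ for all $(u,g)\in T_z$;
\item[(F3)] $|\partial_u^\alpha U(u,x)|\le BH(x)$ for $|\alpha|\le D'+1$, and $\|H\|\le B$.
\end{itemize}
\end{definition}

The map $U$ need not be definable. Proposition \ref{uniform} will show that under A-1 a single frame serves for all pairs $(Q,f_0)$. Until the end of the proof of Theorem \ref{main}, we fix a factorization, put $L=\int H^4dQ$, and let $C$ denote constants that depend only on the frame.

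\subsection{Upper bound for the SSE}
Let $\Omega=I\times\{v\in\R^N:|v|=1\}$. For $y=(u,v)\in\Omega$ set $\psi_y=v^TU(u,\cdot)$ and
\[
Z(y)=\frac{\nu_n(\psi_y)}\sigma,\qquad V(y)=\|\psi_y\|^2,\qquad V_n(y)=\frac1n\sum_{t=1}^n\psi_y(X_t)^2 .
\]
For $r>0$ let $A_{z,r}=\{(u,v)\in\Omega:(u,rv)\in T_z\}$, and let $\bar A$ be the closure of $\bigcup_rA_{z,r}$. By (F3), $V$ is bounded by $C$ and is $C$-Lipschitz on $\Omega$. By (F2), $V\ge B^{-2}$ on $\bar A$. The nonzero functions $h_\theta$ are exactly the $r\psi_y$ with $y\in A_{z,r}$. With $s=\sigma/\sqrt n$ and $r=s\tau$, expanding the squares gives
\begin{equation}\label{rep}
\frac{\Lambda_n}{\sigma^2}=\sup_{\tau>0}\ \sup_{y\in A_{z,s\tau}}\big(2\tau Z(y)-\tau^2V_n(y)\big)_+ .
\end{equation}
Let $M$ be the sum of the supremum norm and the Lipschitz constant of $Z$ on $\Omega$, and let $\Delta=\sup_\Omega|V_n-V|$.

\begin{lemma}\label{bounds}
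Under A-2, $EM^2\le C$ and $E\Delta^2\le CL/n$. The first bound also holds for a version of $y\mapsto W(\psi_y)$. For a fixed design, $\Delta=0$ and $E\Lambda_n\le C\sigma^2$.
\end{lemma}
\begin{proof}
Sobolev's inequality states that
\[
\|w\|_{C^1(I)}^2\le C\sum_{|\alpha|\le D'+1}\int_I|\partial^\alpha w|^2 .
\]
Apply it to $w(u)=\nu_n(U(u,\cdot))/\sigma$. By A-2 and (F3), $E|\partial^\alpha w(u)|^2\le B^4$, so $EM^2\le C$. Next apply it to
\[
w(u)=\frac1n\sum_t(UU^T)(u,X_t)-\int(UU^T)(u,x)\,dQ(x).
\]
The derivatives of $UU^T$ are bounded by $CH^2$, so independence gives $E|\partial^\alpha w(u)|^2\le CL/n$.

For the Gaussian process, take an orthonormal basis $(\chi_i)$ of $L^2(Q)$ and independent standard normal variables $\xi_i$. By Parseval's identity, $\sum_i\xi_i\langle U(u,\cdot),\chi_i\rangle$ converges in mean square for the Sobolev norm, with second moment at most $C$.

Finally, if $V_n=V$, maximizing over $\tau$ in (\ref{rep}), as in Lemma 2.1 of \cite{Ryn}, gives $\Lambda_n\le\sigma^2B^2M^2$.
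\end{proof}

\subsection{Critical scales}
For $A\subset\Omega$ put $m(y,A)=\min(1,\dist(y,A))$, with $m(y,\emptyset)=1$. Let
\[
\rho(A,A')=\sup_{y\in\Omega}|m(y,A)-m(y,A')|.
\]
This is the Hausdorff distance truncated at $1$, and the closed subsets of $\Omega$ are complete for it. The next lemma replaces the path condition. It is in the spirit of quantitative differentiation \cite{Cheeger}, where a monotone quantity limits the number of scales at which an object is far from a cone. Here definability gives in addition a polynomial decay, and a number of exceptional scales that does not depend on the accuracy.

\begin{lemma}\label{scales}
There are $K$, $C$ and $a\in(0,1]$, depending only on the frame, with the following property. For each $z$ there are $0=r_0<\dots<r_k=\infty$, with $2\le k\le K$, and sets $A_1,\dots,A_k\subset\bar A$ such that
\begin{equation}\label{haus}
\rho(A_{z,r},A_j)\le C\Big(\frac{r_{j-1}}r+\frac r{r_j}\Big)^a\qquad(r>0,\ 1\le j\le k).
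\end{equation}
The set $A_1$ is closed and is the limit of $A_{z,r}$ as $r\to0$.
\end{lemma}
\begin{proof}
Consider the definable function
\[
\omega_z(r)=\sup_{r\le r'\le2r}\rho(A_{z,r},A_{z,r'}).
\]
For $\eta\in(0,1]$, let $\lambda(\eta)$ be the supremum of $1$ and of all ratios $b'/b$ such that, for some $z$, $\omega_z\ge\eta$ on $[b,b']$.

We first show that $\lambda(\eta)$ is finite. Take a finite $\eta/8$-net $\mathcal Y$ of $\Omega$. By (O1), every function $r\mapsto m(y,A_{z,r})$ has total variation at most $2K_0$. Since $m(\cdot,A)$ is $1$-Lipschitz, $\omega_z(r)\ge\eta$ implies that for some $y\in\mathcal Y$ this function varies by at least $\eta/4$ on $[r,2r]$. Applying this at $r=b,2b,4b,\dots$ gives $\log_2(b'/b)\le8K_0|\mathcal Y|/\eta$.

Thus $\lambda$ is finite, definable and nonincreasing. By (O2), $\lambda(\eta)\le C\eta^{-1/a}$ on $(0,1]$ for some $a\in(0,1]$.

By (O1), choose boundedly many points $r_j$, one of them equal to $1$, such that $\omega_z$ is monotone on each $(r_{j-1},r_j)$. Let $r$ lie in this interval, with $\omega_z(r)>0$. If $\omega_z$ is nondecreasing there, then $r_j/r\le\lambda(\omega_z(r))$. If it is nonincreasing, then $r/r_{j-1}\le\lambda(\omega_z(r))$. In all cases,
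\[
\omega_z(r)\le C\big[(r_{j-1}/r)^a+(r/r_j)^a\big].
\]
Summing over $r,2r,4r,\dots$ yields
\begin{equation}\label{cauchy}
\rho(A_{z,r},A_{z,r'})\le C\big[(r_{j-1}/r)^a+(r'/r_j)^a\big],\qquad r_{j-1}<r\le r'<r_j .
\end{equation}
For $1<j<k$ take $A_j=A_{z,\bar r}$ with $\bar r=\sqrt{r_{j-1}r_j}$, and note that $r_{j-1}/\bar r=\bar r/r_j$. By (\ref{cauchy}), $A_{z,r}$ has closed limits as $r\to0$ and as $r\to\infty$. Call them $A_1$ and $A_k$. Now (\ref{haus}) follows from (\ref{cauchy}) for $r\in(r_{j-1},r_j)$. For other $r$ it holds because $\rho\le1$.
\end{proof}

\subsection{Approximation of the SSE}
Let $F(x)=\max(1,\sup_{d\in\mathcal S}|d(x)|)$ for $x\in\supp Q$. Our main result is the following.

\begin{theorem}\label{main}
Assume A-1. There are $K$, $C$ and $c>0$, depending only on $(f,\Theta,\mathcal X)$, with the following property. For every probability $Q$ on $\mathcal X$ and every $f_0\in\mathcal F$, the number $L=\int F^4dQ$ is finite, and there are scales $0=r_0<\dots<r_k=\infty$, $k\le K$, and subsets $\mathcal D_1=\mathcal D,\mathcal D_2,\dots,\mathcal D_k$ of the closure of $\mathcal S$, which depend on neither $n$ nor the noise, such that (i) and (ii) hold whenever $r_{j-1}\le\sigma/\sqrt n\le r_j$. Here $\delta$ is given by (\ref{new}).
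\begin{itemize}
\item[(i)] Under A-2,
\[
P\Big(\Big|\Lambda_n-\sup_{d\in\mathcal D_j}\nu_n(d)_+^2\Big|>C\sigma^2\delta^c\Big)\le C\delta^c .
\]
For a fixed design the term $L/n$ may be omitted from $\delta$, and $E\Lambda_n\le C\sigma^2$.
\item[(ii)] If A-3 also holds, then for every $1$-Lipschitz function $\varphi$ with $|\varphi|\le1$,
\[
\Big|E\varphi(\Lambda_n/\sigma^2)-E\varphi\Big(\sup_{d\in\mathcal D_j}W(d)_+^2\Big)\Big|\le C\kappa\delta^c .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{uniform}, $L$ is finite and all pairs $(Q,f_0)$ factorize in one frame with $H=F$. The rest of the proof uses only the factorization.

\emph{Index sets.} Take $r_j$ and $A_j$ from Lemma \ref{scales}, and put
\[
\mathcal D_j=\{\psi_y/\|\psi_y\|:y\in A_j\}.
\]
The map $y\mapsto\psi_y/\|\psi_y\|$ is continuous from the compact set $\bar A$ to $L^2(Q)$, and $r/B\le\|r\psi_y\|\le Cr$ on $\bar A$. Since $A_{z,r}\to A_1$ as $r\to0$, it follows that $\mathcal D_1=\mathcal D$.

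\emph{Proof of (i).} Put $c=a/12$ and $\gamma=\delta^c$. By enlarging $C$ we may assume that $\gamma$ is smaller than any prescribed constant depending on the frame. In particular $\delta\le\delta^a=\gamma^{12}$. By Lemma \ref{bounds}, the event
\[
M\le1/\gamma,\qquad\Delta\le\gamma^3
\]
has probability at least $1-C\gamma^2$. This is the only use of the term $L/n$ in (i), and that term is not needed when $\Delta=0$. We work on this event, where $V_n\ge1/(2B^2)$ on $\bar A$. We compare (\ref{rep}) with
\begin{equation}\label{cone}
\frac1{\sigma^2}\sup_{d\in\mathcal D_j}\nu_n(d)_+^2=\sup_{\tau>0}\ \sup_{y\in A_j}\big(2\tau Z(y)-\tau^2V(y)\big)_+ .
\end{equation}
In both suprema the terms with $\tau>4B^2/\gamma$ vanish, and the terms with $\tau<\gamma^2$ are at most $2\gamma$. For the remaining $\tau$, (\ref{haus}) gives
\[
\rho(A_{z,s\tau},A_j)\le C(\delta/\gamma^2)^a\le C\gamma^{10}<1 .
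\]
Every point of either set is therefore within $C\gamma^{10}$ of the other set. So, for such $\tau$, the inner suprema in (\ref{rep}) and (\ref{cone}) differ by at most
\[
C\tau M\gamma^{10}+\tau^2(C\gamma^{10}+\Delta)\le C\gamma .
\]
This proves the probability bound. The bound on $E\Lambda_n$ is in Lemma \ref{bounds}.

\emph{Proof of (ii).} Let $S_n=\sup_{\mathcal D_j}\nu_n(d)_+/\sigma$ and $S=\sup_{\mathcal D_j}W(d)_+$. Both have second moment at most $C$. By (i), and since $\kappa\ge1$, it suffices to compare $E\varphi(S_n^2)$ with $E\varphi(S^2)$. We may assume that $A_j\ne\emptyset$ and that $\eta=(L/n)^{1/6}\le1/2$. We use Lindeberg's method with a smoothed maximum, a device found for example in \cite{CCK}.

Take an $\eta$-net $\mathcal Y\subset A_j$ with $\log(1+|\mathcal Y|)\le C\ell$, where $\ell=\log(1/\eta)$. By Lemma \ref{bounds}, restricting the suprema to $\mathcal Y$ changes $S_n$ and $S$ by at most $C\eta$ in mean. For $w\in\R^{\mathcal Y}$ put
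\[
\Phi(w)=\eta\log\Big(1+\sum_{y\in\mathcal Y}e^{w_y/\eta}\Big).
\]
This is within $C\eta\ell$ of $\max_y(w_y)_+$. For $1\le i\le3$, its $i$-th derivative in a direction $w'$ is bounded by $C\eta^{1-i}|w'|_\infty^i$.

Let $\chi$ be $1$-Lipschitz and let $\tilde\chi$ be its mollification at scale $\eta$. Then $|\tilde\chi-\chi|\le\eta$, and the third derivative of $\tilde\chi\circ\Phi$ in the direction $w'$ is bounded by $C\eta^{-2}|w'|_\infty^3$. The independent centered vectors
\[
\zeta_t=\Big(\frac{\varepsilon_t\psi_y(X_t)}{\sigma\sqrt n\,\|\psi_y\|}\Big)_{y\in\mathcal Y}
\]
satisfy
\[
\sum_tE|\zeta_t|_\infty^3\le\frac{C\kappa}{\sqrt n}\int H^3dQ\le C\kappa\sqrt{L/n}=C\kappa\eta^3 .
\]
A centered Gaussian vector $\zeta_t'$ with the covariance of $\zeta_t$ has $E|\zeta'_t|_\infty^3\le C\ell^{3/2}E|\zeta_t|_\infty^3$. Replace the $\zeta_t$ by independent $\zeta_t'$, one at a time, and use Taylor's formula. The terms of order at most two cancel, so
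\[
|E\chi(S_n)-E\chi(S)|\le C\kappa\eta\ell^{3/2}.
\]
Take $\chi(x)=\varphi(\min(x_+,R)^2)/(2R)$ with $R=\eta^{-1/4}$. With Markov's inequality, this gives
\[
|E\varphi(S_n^2)-E\varphi(S^2)|\le C\kappa R\eta\ell^{3/2}+CR^{-2}\le C\kappa(L/n)^{1/12}\le C\kappa\delta^c.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Assume A-1, and let the observations be i.i.d.\ with $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=\sigma^2$. Then
\[
\Lambda_n=\sup_{d\in\mathcal D}\nu_n(d)_+^2+O_P(n^{-c/2}),
\]
with $c$ independent of $Q$ and $f_0$. Moreover $\Lambda_n$ converges in distribution to $\sigma^2\sup_{d\in\mathcal D}W(d)_+^2$. Under A-3 it does so at rate $O(n^{-c/2})$ in the bounded Lipschitz metric.
\end{corollary}
\begin{proof}
For large $n$ we have $j=1$ and $\delta=O(n^{-1/2})$. Without A-3, the convergence follows from the finite-dimensional central limit theorem and the tightness given by $EM^2\le C$.
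\end{proof}

The theorem also locates the sample sizes at which it is uninformative. Put $n_j=\sigma^2/r_j^2$ for $0<j<k$. If $n\ge3L/\eta$, then $\delta\le\eta$ unless $n$ lies in one of the fewer than $K$ windows $[\eta^2n_j/9,\,9n_j/\eta^2]$.

Two examples explain the form of the statement. In both, the design is fixed, the coordinates of $x$ are orthonormal in $L^2(Q)$, and the noise is i.i.d.\ $N(0,\sigma^2)$. Then $\Lambda_n/\sigma^2=|\xi|^2-\dist(\xi,(\mathcal F-f_0)/s)^2$ with $\xi$ standard normal.

\emph{Several index sets are needed.} Let $f_\theta(x)=\sum_{i=1}^ma_i(x_{2i-1}+b_ix_{2i})$ on $\Theta=[-1,1]^{2m}$, with true values $a_i=\lambda^i$ and $b_i=0$. For each $\lambda\in(0,1)$, the limit law of $\Lambda_n/\sigma^2$ as $s\to0$ is $\chi^2_{2m}$. Now let $\lambda\to0$ with $\lambda^{j+1}\ll s\ll\lambda^j$, where $0\le j\le m$. Then $(\mathcal F-f_0)/s$ converges to
\[
\R^{2j}\times\{v\in\R^2:|v_2|\le|v_1|\}^{m-j}.
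\]
The $m+1$ resulting laws have different means, so $K\ge m+1$.

\emph{There is no universal rate.} Let $f_\theta(x)=g(\theta)(x_1+\theta x_2)$ on $\Theta=[0,1]$, with $f_0=0$ and $g(\theta)=\theta^p$ or $g(\theta)=e^{-1/\theta}$. Writing $\vartheta=g^{-1}$,
\[
\Lambda_n/\sigma^2=\sup_{0\le\tau\le g(1)/s}\big\{2\tau(\xi_1+\vartheta(s\tau)\xi_2)-\tau^2(1+\vartheta(s\tau)^2)\big\}.
\]
On $\{\xi_1>0\}$ the maximizer tends to $\xi_1$ as $s\to0$. Evaluating at the maximizer and at $\xi_1$ gives $\Lambda_n/\sigma^2-\xi_1^2\sim2\xi_1\xi_2\vartheta(s\xi_1)$. For $g=\theta^p$ this has order $n^{-1/(2p)}$, so $c$ must depend on the model. For $g=e^{-1/\theta}$ it has order $1/\log n$, although the model is $C^\infty$ and satisfies the Donsker and path conditions.

\section{Factorization property for $\mathcal S$}
We first treat a single law $Q$, whose support may be unbounded. The argument follows the standard form of \cite{Wbook}, but it does not require analyticity with values in $L^s(Q)$. It rests on two classical theorems.
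\begin{itemize}
\item The ring of functions that are real analytic near a closed cube is Noetherian \cite{Frisch}.
\item Let $\mathcal K\ge0$ be analytic and not identically zero on a connected open set $O\subset\R^{D'}$. Every compact subset of $O$ is covered by finitely many sets $\pi([-1,1]^{D'})$, where $\pi$ is an $O$-valued analytic map near the cube and $\mathcal K(\pi(u))=u^{2\beta}\mathcal K_1(u)$, with $\beta$ a multi-index and $\mathcal K_1$ analytic and positive (\cite{Hironaka}; see \cite{Wbook}, Chapter 2).
\end{itemize}

\begin{proposition}\label{single}
Let $\Theta$ be compact and subanalytic, and let $f$ be analytic on a product of open sets $O\times O'\supset\Theta\times\supp Q$. Fix a compact neighborhood $\Theta^+\subset O$ of $\Theta$ and put
\[
H_p(x)=1+\max_{|\alpha|\le p}\ \sup_{\theta\in\Theta^+}|\partial_\theta^\alpha f_\theta(x)| .
\]
There is an integer $p$, depending on $Q$ only through its support, such that if $\|H_p\|<\infty$, then all pairs $(Q,f_0)$, $f_0\in\mathcal F$, factorize in one frame with envelope $H_p$. In particular $F\le B^2H_p$ on $\supp Q$.
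\end{proposition}
\begin{proof}
Write $w=(\theta,\theta_0)$, $h(w,x)=f_\theta(x)-f_{\theta_0}(x)$ and $D'=2D$. Around each point of $\Theta^2$ take a closed cube contained in $(\Theta^+)^2$. Finitely many of the concentric cubes of half the size cover $\Theta^2$.

On one of the cubes, the ideal generated by the functions $h(\cdot,x)$, $x\in\supp Q$, is generated by finitely many of them, say the $h(\cdot,x_l)$. If the ideal is zero, this cube contributes only the zero function. Otherwise, apply resolution to $\mathcal K=\sum_lh(\cdot,x_l)^2$ over the half-size cube.

In each chart $\pi$ we have $|h(\pi(u),x)|\le C_x|u^\beta|$ for all $x\in\supp Q$. Taylor's formula with integral remainder, applied in each variable, gives $h(\pi(u),x)=u^\beta U(u,x)$, where
\[
U(u,x)=\int\partial^\beta\big[h(\pi(\cdot),x)\big](t_1u_1,\dots,t_{D'}u_{D'})\,\mu_\beta(dt)
\]
and $\mu_\beta$ is a finite measure on $[0,1]^{D'}$. Hence $U$ is continuous, and (F3) holds once $p\ge|\beta|+D'+1$ in all charts.

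Moreover $\sum_lU(u,x_l)^2=\mathcal K_1(u)>0$. Since the $x_l$ lie in $\supp Q$, it follows that $\|U(u,\cdot)\|>0$. This norm is continuous in $u$, so it is bounded below, which is (F2) with $N=1$.

Translate the charts so that they are disjoint. Let $T_{\theta_0}$ be the union of the sets $\{(u,u^\beta):\pi(u)\in\Theta\times\{\theta_0\}\}$, together with one point $(u,0)$. This family is definable and satisfies (F1).
\end{proof}

The frame just obtained depends on $Q$. To remove this dependence we prove a version of R\"uckert's basis theorem with bounds.

Let $\mathcal O_D$ be the ring of germs of real analytic functions at $0\in\R^D$. A \emph{compact family} in $\mathcal O_D^m$ is a set $\{g(\cdot,z):z\in\mathcal Z\}$, where $\mathcal Z$ is a compact subset of a Euclidean space and $g$ is analytic near $\{0\}\times\mathcal Z$. Finite unions, sums and products of compact families are compact families.

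\begin{proposition}\label{basis}
For every compact family $\mathcal G\subset\mathcal O_D^m$ there are an integer $N$ and a compact family $\mathcal B\subset\mathcal O_D$ such that every nonempty $\mathcal E\subset\mathcal G$ contains elements $e_1,\dots,e_N$ with
\[
\mathcal E\subset\mathcal Be_1+\dots+\mathcal Be_N .
\]
\end{proposition}
\begin{proof}
We allow repetitions among the $e_l$ and always include $0$ in $\mathcal B$. The property then passes to subsets and to finite unions of families. We argue by induction on $D$, and for fixed $D$ by induction on $m$. For $D=0$ and $m=1$, choose $e_1$ with $|e_1|\ge\frac12\sup_{\mathcal E}|e|$ and take $\mathcal B=[-2,2]$.

\emph{Step 1: the case $m>1$.} Apply the scalar case to the first coordinates. This gives $e_1,\dots,e_N\in\mathcal E$ and coefficients $b_l(e)\in\mathcal B$ such that every residual $R(e)=e-\sum_lb_l(e)e_l$ has first coordinate zero. The residuals lie in the compact family $\mathcal G-\mathcal B\mathcal G-\dots-\mathcal B\mathcal G$, which does not depend on $\mathcal E$.

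By the case $m-1$, there are $e'_1,\dots,e'_{N'}\in\mathcal E$ such that $R(e)=\sum_ib_i'(e)R(e_i')$, with coefficients in a fixed compact family. Substituting the definition of $R(e_i')$ expresses $e$ in terms of the $e_l$ and $e_i'$, again with coefficients in a fixed compact family.

\emph{Step 2: normalization when $m=1$.} This step is a device of \cite{DD}. Fix $z^*\in\mathcal Z$ and write $g(\theta,z)=\sum_\alpha a_\alpha(z)\theta^\alpha$. In the Noetherian local ring of germs at $(0,z^*)$, the ideal $\mathfrak a$ generated by all the $a_\alpha$ is generated by those with $|\alpha|<p$, for some $p\ge1$. Grouping monomials, write
\[
g=\sum_{|\alpha|<p}a_\alpha\theta^\alpha+\sum_{|\beta|=p}\theta^\beta g_\beta,
\]
where each Taylor coefficient of $g_\beta$ in $\theta$ is zero or one of the $a_\alpha$. Then $g_\beta\in\mathfrak a+(\theta_1,\dots,\theta_D)^i$ for all $i$, so $g_\beta\in\mathfrak a$ by Krull's intersection theorem. Thus, near $(0,z^*)$,
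\[
g(\theta,z)=\sum_{|\alpha|<p}a_\alpha(z)\big(\theta^\alpha+w_\alpha(\theta,z)\big),\qquad w_\alpha=O(|\theta|^p),
\]
with $w_\alpha$ analytic. For $z$ near $z^*$, the germ $g(\cdot,z)$ is therefore a bounded nonnegative multiple of $\sum_\alpha v_\alpha(\theta^\alpha+w_\alpha(\theta,z))$ for some unit vector $v$. The latter germs are nonzero and form a compact family indexed by $(z,v)$.

By compactness and rescaling, it remains to treat the family $\{\lambda g(\cdot,z):\lambda\in[0,1],z\in\mathcal Z\}$, where $g(\cdot,z^*)\ne0$ and $\mathcal Z$ is a compact neighborhood of $z^*$ that we may take as small as we wish.

\emph{Step 3: division.} After a linear change of the variable $\theta$, the function $\theta_D\mapsto g((0,\theta_D),z^*)$ has a finite order $q$ at $0$. Weierstrass division in the variables $(\theta,z,z')$ gives, for $z,z'\in\mathcal Z$,
\[
g(\theta,z)=b(\theta,z,z')g(\theta,z')+\sum_{i<q}R_i(\theta_1,\dots,\theta_{D-1},z,z')\theta_D^i,
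\]
with $b$ and $R_i$ analytic. Write each $e\in\mathcal E$ as $\lambda_eg(\cdot,z_e)$. If all the $\lambda_e$ vanish there is nothing to prove. Otherwise choose $e_0\in\mathcal E$ with $\lambda_{e_0}\ge\frac12\sup_e\lambda_e$. Then
\[
e-\frac{\lambda_e}{\lambda_{e_0}}\,b(\cdot,z_e,z_{e_0})\,e_0=\sum_{i<q}\lambda_eR_i(\cdot,z_e,z_{e_0})\theta_D^i .
\]
The multiplier of $e_0$ lies in a fixed compact family. If $q=0$ we are done. If $q>0$, the coefficient vectors of the residuals on the right lie in a fixed compact family of $\mathcal O_{D-1}^q$. Apply the case $D-1$ to them and substitute as in Step 1.
\end{proof}

\begin{proposition}\label{uniform}
Under A-1 there is one frame in which every pair $(Q,f_0)$ factorizes with envelope $F$. For each $Q$, the function $F$ is bounded on $\supp Q$, uniformly in $f_0$.
\end{proposition}
\begin{proof}
The last assertion follows from Proposition \ref{single}, since $H_p$ is bounded on $\mathcal X$. By enlarging $\mathcal X$ slightly, we may assume that it is a finite union of closed cubes.

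Fix $\theta^*\in\Theta$. The germs at $\theta^*$ of
\[
\theta\mapsto\lambda\big(f_\theta(x)-f_{\theta_0}(x)\big),\qquad(\lambda,x,\theta_0)\in[0,1]\times\mathcal X\times\Theta,
\]
form a compact family $\mathcal G$. Let $N$ and $\mathcal B$ be given by Proposition \ref{basis}. Choose a closed cube $I^*$ centered at $\theta^*$ on which both families are analytic, jointly with their parameters. Identities between their germs then hold on all of $I^*$. The members of $\mathcal B$ and their derivatives up to order $D+1$ are bounded on $I^*$ by some $B_0$.

Finitely many such cubes cover $\Theta$, and we may use the same $N$ and $B_0$ for all of them. None of these choices depends on $(Q,f_0)$, which we now fix.

\emph{Bound for $\|F\|$.} Define $F_*$ like $F$, using only $\theta\in\Theta\cap I^*$, so that $F$ is the maximum of the $F_*$. Apart from the truncation at $1$, $F_*^2$ is a sensitivity in the sense of \cite{LS}. The idea of bounding sensitivities through small dominating subsets appears in \cite{VX}.

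Let $J=\int_{F_*>1}F_*^2dQ$, which is finite, and suppose that $J>0$. Put $e_x(\theta)=h_\theta(x)/F_*(x)$, so that $e_x\in\mathcal G$. For $x$ with $F_*(x)>1$, choose $\theta(x)\in\Theta\cap I^*$ such that
\[
e_x(\theta(x))^2\ge\tfrac12\|h_{\theta(x)}\|^2>0 .
\]
Taking the first suitable point of a countable dense set makes this choice measurable.

Draw $x_0,\dots,x_N$ independently from the probability $J^{-1}1_{\{F_*>1\}}F_*^2\,dQ$, and apply Proposition \ref{basis} to $\{e_{x_0},\dots,e_{x_N}\}$. Some index $i$ is not used among the $N$ generators, and for it $e_{x_i}^2\le N^2B_0^2\sum_{l\ne i}e_{x_l}^2$ on $I^*$. Evaluating at $\theta(x_i)$, we find that for every draw
\[
\frac12\le N^2B_0^2\sum_{i=0}^N\sum_{l\ne i}\frac{e_{x_l}(\theta(x_i))^2}{\|h_{\theta(x_i)}\|^2}.
\]
Given $x_i$, each summand has expectation at most $1/J$. Hence $J\le2N^3(N+1)B_0^2$. Summing over the cubes bounds $\|F\|$ independently of $(Q,f_0)$.

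\emph{Construction of $U$ and $T_z$.} On each cube, apply Proposition \ref{basis} to the set of germs $\theta\mapsto h_\theta(x)/F(x)$, $x\in\supp Q$. This gives points $x_1,\dots,x_N\in\supp Q$ and $b_{l,x}\in\mathcal B$ such that
\[
h_\theta(x)=F(x)\sum_{l=1}^Nb_{l,x}(\theta)G_l(\theta),\qquad G_l(\theta)=\frac{h_\theta(x_l)}{F(x_l)},
\]
for $\theta\in I^*$ and $x\in\supp Q$.

The $b_{l,x}$ can be chosen measurably. Indeed, consider the tuples formed by $x$, by $\lambda\in[0,1]$ and by parameters of $b_1,\dots,b_N\in\mathcal B$ for which $\lambda h_\theta(x)=\sum_lb_l(\theta)G_l(\theta)$ on $I^*$. They form a compact set, so the lexicographically smallest parameters are a Borel function of $(x,\lambda)$. We evaluate this function at $\lambda=1/F(x)$.

Put $U(\theta,x)=F(x)(b_{l,x}(\theta))_{l\le N}$. Translate the cubes so that they are disjoint, and let $T_z$ be the union of the graphs $\{(\theta,G(\theta)):\theta\in\Theta\cap I^*\}$. Here $z$ lists $\theta_0$ and, for each cube, the points $x_l\in\mathcal X$ and the numbers $1/F(x_l)\in[0,1]$. As $z$ ranges over all such lists, the $T_z$ form a definable family that depends only on the model.

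Property (F1) holds by construction. Property (F3) follows from the bounds on $\mathcal B$ and on $\|F\|$. Finally $|G_l(\theta)|\le\|h_\theta\|$ for $\theta\in\Theta$. This is the definition of $F$ when $\|h_\theta\|>0$, and otherwise $h_\theta$ vanishes on $\supp Q$. So (F2) holds.
\end{proof}

\section{Application to regression with neural networks}
With unbounded weights, redundant units can make the likelihood ratio diverge \cite{Fuku}. For bounded weights, Theorem 4.1 of \cite{Ryn} addresses one hidden layer, under a linear independence condition and with a true parameter interior to $\Theta$. The results of \cite{Wreg} allow any depth, but they require analyticity with values in $L^s(Q)$. This fails for $w\mapsto\tanh(wx)$ at $w=0$ when $Q$ is Gaussian. None of these results gives a finite-sample approximation of $\Lambda_n$.

\subsection{The model}
Fix the number $m$ of hidden layers and their widths. The network is defined by
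\[
x^{(0)}=x,\qquad x^{(i)}=\phi\big(w_ix^{(i-1)}+b_i\big)\quad(1\le i\le m),\qquad f_\theta(x)=\beta+a^Tx^{(m)}.
\]
The transfer function $\phi$ acts coordinatewise, and $\theta$ collects the matrices $w_i$, the vectors $b_i$ and $a$, and $\beta$. The true function is any element of $\mathcal F$. It may have redundant units in every layer, and its parameters may lie on the boundary of $\Theta$.

\subsection{Distribution of the difference of SSE}
The assumptions on the network are the following.
\begin{description}
\item[H-1] $\Theta$ is compact and subanalytic, and $\phi$ is real analytic on $\R$.
\item[H-2] $\phi$ and each of its derivatives grow at most polynomially.
\end{description}
The conditions on $\phi$ hold for $\tanh$, the logistic function, softplus and GELU.

\begin{theorem}\label{nets}
Assume H-1.
\begin{itemize}
\item[(a)] If the inputs lie in a compact set $\mathcal X$, then Theorem \ref{main} and Corollary \ref{cor} hold. The constants $K$, $C$, $c$ depend only on the architecture, $\phi$, $\Theta$ and $\mathcal X$.
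\item[(b)] Assume also H-2. For every closed set $\mathcal X$ there is $q<\infty$ such that, if $Q$ has support $\mathcal X$ and $\int|x|^qdQ<\infty$, the conclusions of Theorem \ref{main} and Corollary \ref{cor} hold with $K$, $C$, $c$ now depending on $Q$, but not on $f_0$. One may then replace $L/n$ by $1/n$ in $\delta$. In particular this applies to Gaussian inputs.
\end{itemize}
\end{theorem}
\begin{proof}
The map $(\theta,x)\mapsto f_\theta(x)$ is analytic on the whole space, which proves (a). For (b), take $p$ from Proposition \ref{single}. By H-2 and the chain rule, $H_p(x)\le C(1+|x|)^{p'}$ for some $p'$. With $q=4p'$ we have $\int H_p^4dQ<\infty$, and all pairs $(Q,f_0)$ factorize in one frame with envelope $H_p$. The proofs of Section 2 use only such a factorization, and $\int H_p^4dQ$ can be absorbed in $C$.
\end{proof}

The last result shows that the moment condition in (b) cannot be reduced to the fourth moment assumed in \cite{Ryn}. It also shows that analyticity of $\phi$ cannot be weakened to smoothness.

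\begin{proposition}
Let the observations be i.i.d., with scalar input, $f_0=0$, $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)=\sigma^2>0$. Consider one hidden layer with $\Theta=[-2,2]^D$. Then $\Lambda_n\to\infty$ in probability in each of the following cases.
\begin{itemize}
\item[(a)] $\phi=\tanh$, there are two hidden units, and $X$ has density proportional to $(1+|x|)^{-6}$, so that $EX^4<\infty$.
\item[(b)] $\phi(t)=e^{-1/t}1_{\{t>0\}}$, there is one hidden unit, and $X$ is uniform on $[0,1]$.
\end{itemize}
\end{proposition}
\begin{proof}
We use almost orthogonal directions, as in \cite{Fuku}. In case (a), let $g(x)=2\tanh x-\tanh2x$, which is bounded and is $O(x^3)$ at $0$. Put $g_w(x)=g(wx)$. As $w\downarrow0$,
\[
\|g_w\|^2=C_1w^5\int g(u)^2(w+|u|)^{-6}du\sim C_2w^5,\qquad0<C_2<\infty,
\]
whereas $g_w(x)=O(w^3)$ for fixed $x$. In case (b), put $g_w(x)=\phi(x-1+w)$.

In both cases $tg_w\in\mathcal F$ for $|t|\le1$ and $0<w\le1$. The unit vectors $d_w=g_w/\|g_w\|$ tend to $0$ almost everywhere as $w\downarrow0$, hence weakly in $L^2(Q)$. So for any $N$ we can choose $w_1,\dots,w_N$ such that the Gram matrix of the $d_{w_i}$ is as close to the identity as we wish. Optimizing along each segment $\{tg_{w_i}\}$ gives
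\[
\Lambda_n\ge\max_{i\le N}\nu_n(d_{w_i})^2+o_P(1).
\]
By the central limit theorem, for every $y>0$,
\[
\liminf_{n\to\infty}P(\Lambda_n>y)\ge P\Big(\sigma^2\max_{i\le N}\xi_i^2>y\Big),
\]
where the $\xi_i$ are independent standard normal variables. Letting $N\to\infty$ completes the proof.
\end{proof}

\end{document}
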